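# Rank-One Tensor Approximation from a Nearly Linear Number of Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank-one approximation of a spiked tensor of order $d\ge3$, with sides of order $N$, when each entry is kept with probability $\varepsilon$. Lebeau derived its limiting singular value and alignments for fixed $\varepsilon$, under an unproved independence heuristic. For incoherent signals we prove these formulas without the heuristic, at every signal strength above the predicted threshold. We show that they persist when only $N\,\mathrm{polylog}\,N$ entries are kept. Above a larger explicit threshold, a constrained least-squares estimator attains the same limits as soon as the number of kept entries is superlinear.

## 1 Introduction

A tensor of order $d$ and side $n$ has $n^d$ entries, whereas a rank-one signal inside it has only about $dn$ parameters. Discarding entries at random is an easy way to save memory, but keeping a fixed fraction saves only a constant factor. We ask how few entries can be kept while the reconstruction performance remains exactly predictable.

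Fix $d\ge3$, let $N=n_1+\dots+n_d\to\infty$ with $n_\ell/N\to c_\ell>0$, and consider
$$T=\beta\,x^{(1)}\otimes\dots\otimes x^{(d)}+g/\sqrt N .$$
The $x^{(\ell)}\in\mathbb R^{n_\ell}$ are deterministic unit vectors and $g$ has independent $\mathcal N(0,1)$ entries. We observe the entrywise product $T\odot B$, where the mask $B$ is independent of $g$ and has independent Bernoulli$(\varepsilon)$ entries. We study
$$\min_{\sigma>0,\ \|u^{(\ell)}\|=1}\ \big\|T\odot B-\sigma\,u^{(1)}\otimes\dots\otimes u^{(d)}\big\|_F^2. \tag{1}$$
Both $\varepsilon$ and $\beta$ may depend on $N$. We set
$$\lambda=\sqrt\varepsilon\,\beta,\qquad k=\varepsilon N^{d-1},\qquad \mu=\sqrt N\max_\ell\|x^{(\ell)}\|_\infty\ge1,$$
and keep $\lambda$ fixed. The number of observed entries is of order $kN$.

Without a mask, the symmetric problem was solved by Jagannath, Lopatto and Miolane [2] and related to random matrices by Goulart, Couillet and Comon [3]. Seddik, Guillaud and Couillet [4] obtained the asymmetric limiting equations. The closest work is that of Lebeau [1]. For $d=3$ and fixed $\varepsilon$, Theorem 2 of [1] says that a critical point of (1) performs as in the unmasked model with signal strength $\lambda$. It assumes that this point is asymptotically independent of $B$, and it does not construct the point.

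Other results address different regimes or quantities. Sawhney and Sellke [5] prove universality of ground state energies under moment bounds, which the normalized masked noise violates when $\varepsilon\to0$. Zou and Reeves [6] prove universality of the free energy in tensor estimation. Norms of sparse random tensors are estimated up to constants in [7, 8]. In tensor completion, Cai, Li, Poor and Chen [9] use about $N^{3/2}$ entries for $d=3$, and Ma and Xia [10] reach a nearly linear number given an oracle initialization. Both require a diverging signal-to-noise ratio, so their alignments tend to one.

We work at fixed $\lambda$ and replace the heuristic of [1] by a condition on the parameters.

**Assumption 1.** $\min(k,N)\ge(\mu\log N)^{C_d}$, where $C_d$ is a sufficiently large constant depending only on $d$.

Under this assumption we construct a strict local minimizer of (1) with the predicted limits, for every $\lambda$ above the predicted threshold (Theorems 1 and 2). The sampling condition is optimal up to logarithms when $\mu$ is bounded. Theorem 3 removes the logarithms for a constrained global minimizer, above a larger threshold.

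The main difficulty is to bound sharply the top eigenvalue of a sparse Hessian at a point that depends on the data. We do this with a decoupling argument (Lemma 5), which reduces the question to the inequalities of Bandeira, Boedihardjo and van Handel [11]. We also borrow the leave-one-slice-out device of [9], counting arguments of Kahn–Szemerédi type [12], and the continuity method familiar from local laws for random matrices.

**Notations.** We split $[N]$ into blocks $V_\ell$ of size $n_\ell$, with coordinate projectors $I_\ell$ and canonical basis $(\mathbf e_i)$. A vector $u\in\mathbb R^N$ has blocks $u^{(\ell)}$, and $u^\otimes=u^{(1)}\otimes\dots\otimes u^{(d)}$. The contraction of a tensor $Y$ is $Y(u)=Y(u^{(1)},\dots,u^{(d)})=\langle Y,u^\otimes\rangle$. An entry $\omega\in V_1\times\dots\times V_d$ is also viewed as a subset of $[N]$, and $u_S=\prod_{i\in S}u_i$.

The product of the $d$ unit spheres is $\mathcal M$. At $u\in\mathcal M$, the tangent projector is $\Pi=I-\sum_\ell u^{(\ell)}u^{(\ell)\top}$ and the alignments are $r_\ell(u)=\langle x^{(\ell)},u^{(\ell)}\rangle$.

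## 2 The Associated Random Matrix

### 2.1 Optimality Conditions

Write $B=(b_\omega)$ and, for any array $h$, let $W_h=B\odot h/\sqrt{\varepsilon N}$. The normalized observation is
$$A=\frac{T\odot B}{\sqrt\varepsilon}=\lambda x^\otimes+Z,\qquad Z=W_g+\lambda\,(B/\varepsilon-1)\odot x^\otimes .$$
Problem (1) amounts to maximizing $A(u)$ on $\mathcal M$, with $\sigma=\sqrt\varepsilon A(u)$. For any tensor $H$, the gradient and Hessian on $\mathcal M$ are
$$\operatorname{grad}H(u)=\nabla H(u)-H(u)u,\qquad \operatorname{Hess}H(u)=\Pi\nabla^2H(u)\Pi-H(u)\Pi. \tag{2}$$

Up to normalization, $\Phi(u)=\nabla^2A(u)$ is the matrix studied in [1, 4]. At a critical point, the span of the blocks $u^{(\ell)}$ is invariant under $\Phi(u)$. The eigenvalues on this span are $(d-1)A(u)$, once, and $-A(u)$.

### 2.2 The Informative Critical Point

We turn the noise on gradually. Let $H_t=x^\otimes+tZ$, so that $A=\lambda H_{1/\lambda}$. The point $x$ is a nondegenerate maximum of $H_0$.

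**Definition 1.** The *branch* of $Z$ is the maximal continuous path $t\mapsto u(t)$ of nondegenerate local maxima of $H_t$ on $\mathcal M$ with $u(0)=x$. It is unique by the implicit function theorem. If it reaches $t=1/\lambda$, we set $u^\star=u(1/\lambda)$ and $\sigma^\star=\sqrt\varepsilon A(u^\star)$.

### 2.3 First Remarks on the Limiting Equations

There are unique compactly supported measures $\nu_\ell$, of mass $c_\ell$, whose transforms $G_\ell(z)=\int(z-y)^{-1}\,d\nu_\ell(y)$ satisfy
$$G_\ell(z)\Big(z-\sum_{m\ne\ell}G_m(z)\Big)=c_\ell; \tag{3}$$
see [4, 13]. Put $\nu=\sum_\ell\nu_\ell$. For $p>0$ and $\tau\ge0$, define
$$\alpha_\ell(p,\tau)=\tfrac12\Big(\sqrt{p^2+4\tau^2c_\ell}-p\Big),\qquad s(p,\tau)=p+\sum_\ell\alpha_\ell(p,\tau).$$
Thus $\alpha_\ell(p+\alpha_\ell)=\tau^2c_\ell$. We omit $\tau$ when it equals $1$, and set
$$q_\ell(p)=\sqrt{\frac p{p+\alpha_\ell(p)}},\qquad \Lambda(p)=\frac p{\prod_\ell q_\ell(p)} .$$
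Differentiation gives
$$\partial_ps=1-\sum_\ell\frac{\alpha_\ell}{p+2\alpha_\ell},\qquad (\log\Lambda)'(p)=\frac{s'(p)}p. \tag{4}$$

The function $s'$ increases from $1-d/2<0$ to $1$, so it has a single zero $p_s$. The threshold is
$$\lambda_s=\Lambda(p_s)=\min_{p>0}\Lambda(p).$$
For $\lambda>\lambda_s$, let $p_\lambda$ be the unique $p>p_s$ with $\Lambda(p)=\lambda$, and put
$$\sigma_\infty=s(p_\lambda),\qquad q_\ell=q_\ell(p_\lambda).$$
For equal sides, $\lambda_s=\sqrt{\frac{d-1}d}\big(\frac{d-1}{d-2}\big)^{(d-2)/2}$. This is the value of $\sqrt\varepsilon\beta_s$ in [1].

## 3 Random Matrix Analysis

### 3.1 Limiting Spectrum

The first result shows that the branch reaches the observed tensor with a spectral gap. The theorems are proved in the appendices.

**Theorem 1.** Let Assumption 1 hold and let $\lambda>\lambda_s$. There is $\gamma>0$ such that, almost surely:

1. for all large $N$, $(\sigma^\star,u^\star)$ exists and is a strict local minimizer of (1);
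2. the empirical spectral distribution of $\Phi(u^\star)$ converges weakly to $\nu$;
3. for all large $N$, every eigenvalue of $\Phi(u^\star)$ other than the simple eigenvalue $(d-1)A(u^\star)$ is at most $\sigma_\infty-\gamma$.

### 3.2 Recovery of the Spike

**Theorem 2.** Let Assumption 1 hold and let $\lambda>\lambda_s$. Almost surely,
$$\frac{\sigma^\star}{\sqrt\varepsilon}\to\sigma_\infty,\qquad r_\ell(u^\star)\to q_\ell\quad(\ell\in[d]),\qquad \|u^\star\|_\infty=O\Big(\frac{\mu+\sqrt{\log N}}{\sqrt N}\Big).$$
Moreover, $\sigma_\infty$ lies to the right of the support of $\nu$, and
$$q_\ell^2=1-\frac{G_\ell(\sigma_\infty)^2}{c_\ell},\qquad \sigma_\infty-\sum_\ell G_\ell(\sigma_\infty)=\lambda\prod_\ell q_\ell. \tag{5}$$

With $m_\ell(z)=-\varepsilon^{-1/2}G_\ell(z/\sqrt\varepsilon)$, equations (5) are those of [1, Theorem 2] at the point $\sqrt\varepsilon\sigma_\infty$. By (3), any solution with positive $q_\ell$ to the right of the support satisfies $\lambda=\Lambda(p)$, where $p=\lambda\prod_\ell q_\ell$. So there is no such solution below $\lambda_s$.

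**Remark 1 (Some incoherence is needed).** If the $x^{(\ell)}$ are basis vectors, the mask erases the signal with probability $1-\varepsilon$. For fixed $\varepsilon<1$ and large $\lambda$, the conclusion then fails.

**Remark 2 (The heuristic).** In [1], the heuristic is used to replace $B$ by $\varepsilon$ in contractions. This replacement is not valid in general, although the final formulas are. Fix $\varepsilon<1$. The unobserved noise is independent of $u^\star$, so (6) below gives $[T\odot(1-B)](u^\star)\to(1-\varepsilon)\beta\prod_\ell q_\ell$. Hence
$$[T\odot B](u^\star)-\varepsilon T(u^\star)\to(1-\varepsilon)\sqrt\varepsilon\sum_\ell\alpha_\ell(p_\lambda)>0 .$$

**Remark 3 (Local and global optima).** Like [1, Remark 1], Theorem 2 concerns a critical point. For fixed $\varepsilon$ and large $\lambda$, this point is the global optimum. Indeed, a net argument bounds the spectral norm of $Z$ by $C/\sqrt\varepsilon+o(1)$. For $t\le1/\lambda$, every maximizer of $H_t$ then lies, up to signs, in a small ball around $x$ on which $H_t$ is strongly concave. These maximizers form the branch.

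When $\varepsilon N=o(\log N)$, the largest entry of $A$ diverges in probability, so the global optimum cannot obey Theorem 2.

### 3.3 Performance Against Memory Cost

For bounded $\mu$, Theorem 2 says that the performance depends on $(\varepsilon,\beta)$ only through $\sqrt\varepsilon\beta$, down to $N(\log N)^{O(1)}$ stored entries.

This cannot hold with $O(N)$ entries. If $k$ is bounded, a given index belongs to no observed entry with probability at least $e^{-k}-o(1)$. The data then carry no information on the sign of that coordinate of $x$. Every critical point with nonzero value vanishes there, so its alignments satisfy $\mathbb Er_\ell^2\le1-e^{-k}+o(1)$, however large $\lambda$ is.

The remaining logarithmic window can be closed by constraining the factors. The resulting estimator is a function of the data alone.

**Theorem 3.** Let $\lambda>\lambda_s$ satisfy $\sigma_\infty>\sum_\ell\sqrt{c_\ell}$. In place of Assumption 1, suppose that $K=K_N$ satisfies $K/\mu\to\infty$ and $K^{5d}\le k$. Let $(\hat\sigma,\hat u)$ be a global minimizer of (1) subject to $\|u\|_\infty\le K/\sqrt N$. Then $\hat\sigma/\sqrt\varepsilon\to\sigma_\infty$ and $|r_\ell(\hat u)|\to q_\ell$ in probability.

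For bounded $\mu$, such a $K$ exists whenever $k\to\infty$. For $d=3$ and equal sides, Theorem 2 applies when $\lambda>2/\sqrt3$ and Theorem 3 when $\lambda>4/3$.

## 4 Conclusion and Perspectives

For incoherent signals, the formulas of [1] hold without an independence hypothesis and at nearly linear memory cost. We have not optimized the exponent $C_d$, and we do not claim that the threshold in Theorem 3 is sharp. The results are statistical and do not provide an efficient algorithm. It would be interesting to find the exact power of $\log N$ at which the branch breaks down, and to treat data-dependent masks.

## Appendix A. Norm Bounds and Stability

Appendices A–D work under the hypotheses of Theorem 2. Set
$$L=\mu\log N,\qquad \eta=\min(k,N)^{-1/8},\qquad \theta=\log^2N .$$
We write $a\prec b$ if $\|a\|\le CL^{C'}b$. Here $C'$ depends only on $d$, while $C$ may also depend on $\lambda$ and $(c_\ell)$. Matrices carry the operator norm, and vectors and arrays the Euclidean norm.

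We choose $C_d$ so large that each of the finitely many bounds of the form $\prec\eta$ below tends to zero. Note that $\theta\prec1$ and $N^{-1/2}\le\eta$. A vector is *flat* if $\|u\|_\infty\prec N^{-1/2}$. All estimates are uniform once the implied constants in their hypotheses are fixed. "With high probability" means with probability $1-O(N^{-4})$.

Let $\|Y\|_{(j)}$ be the supremum of $|Y(a^{(1)},\dots,a^{(d)})|$ when $j$ of the arguments, in any positions, have Euclidean norm at most $1$ and the others have sup norm at most $N^{-1/2}$. Then $\|Y\|_{(0)}\le\|Y\|_{(1)}\le\|Y\|_{(2)}$ and $\|Y\|_{(3)}\le\sqrt N\|Y\|_{(2)}$. Call $Y$ *tame* if
$$\|Y\|_{(2)}\prec1\qquad\text{and}\qquad\|Y\|_{(3)}\prec\eta\sqrt N .$$

**Lemma 1.** With high probability:

- (a) each index lies in at most $2k$ observed entries, and each pair of distinct indices lies in $\prec k\eta^8$ of them;
- (b) $\|B/\varepsilon-1\|_{(2)}\prec\eta N^{d/2}$;
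- (c) $W_g$ is tame.

*Proof.* Bernstein's inequality gives (a). It also shows that each triple of indices lies in $\prec1+k/N^2$ observed entries. We may further assume $\max_\omega|g_\omega|\prec1$.

Take subsets $S,S'$ of two different blocks, of sizes $1\le a\le a'$. Let $E$ be the number of observed entries meeting both. Its mean is at most $\bar E=kaa'/N$. Bernstein's inequality and a union bound give $E\le2\bar E+Ca'\log N$ for all such sets. Also $E\le2ka$ by (a). Therefore
$$E\le2\bar E+C\sqrt{kaa'\log N}.$$

Assign signs to the indices of the other blocks, and let $\xi_\omega$ be their product over $\omega$. Summing over the $\omega$ that meet $S$ and $S'$, we claim that
$$\Big|\sum(b_\omega-\varepsilon)\xi_\omega\Big|+\Big|\sum b_\omega g_\omega\xi_\omega\Big|\prec\sqrt{kaa'}$$
for all sets and signs. If $\bar E\le N$, then $\bar E\le\sqrt{kaa'}$ and the triangle inequality suffices. If $\bar E>N$, Bernstein's inequality bounds both sums by $C\sqrt{\bar EN}=C\sqrt{kaa'}$ outside probability $e^{-2N}$. There are at most $2^N$ choices of sets and signs for each pair of blocks, so the claim follows.

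Decomposing its positive and negative parts into level sets writes any unit vector as $\sum_jt_j\mathbf 1_{S_j}$, with $\sum_j|t_j|\sqrt{|S_j|}\le C\sqrt{\log N}$. The extreme points of a cube are sign vectors. The claim therefore gives $\|B/\varepsilon-1\|_{(2)}\prec N^{d/2}/\sqrt k$ and $\|W_g\|_{(2)}\prec1$.

For the entries containing a fixed triple, the same two cases, with $k/N^2$ in place of $\bar E$, bound the signed Gaussian sum by $\prec1+\sqrt{k/N}$. So $W_g$, evaluated on three basis vectors and $d-3$ vectors of sup norm at most $N^{-1/2}$, is $\prec\sqrt{N/k}+1\le2\eta^4\sqrt N$.

Now split three unit vectors into their coordinates of modulus at most $\eta$ and the rest. Terms containing a small part are at most $\eta\sqrt N\|W_g\|_{(2)}$. Each large part has $\ell^1$ norm at most $1/\eta$, so the remaining term is $\prec\eta^{-3}\eta^4\sqrt N$. This proves (c). ∎

Given $B$, let $\Omega_0$ be the set of $g$ satisfying (c). Call $B$ *good* if (a) and (b) hold and $\mathbb P(g\in\Omega_0\mid B)\ge1/2$. With high probability $B$ is good. For good $B$, part (b) gives
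$$\|(B/\varepsilon-1)\odot y^\otimes\|_{(2)}\prec\eta\prod_\ell\sqrt N\|y^{(\ell)}\|_\infty\qquad(y\in\mathbb R^N). \tag{6}$$
Part (a) and Cauchy–Schwarz give, for flat $u$ and any array $h$,
$$|W_h(u)|+\|\nabla W_h(u)\|\prec\frac{\|h\|}{\sqrt N},\qquad \|\nabla^2W_h(u)\|_F+\|W_h\|_{(2)}\prec\eta\|h\|. \tag{7}$$
For instance, $\|\nabla^2W_h(u)\|_F^2\prec k\eta^8N^{-(d-2)}\|h\|^2/(\varepsilon N)=\eta^8\|h\|^2$. In particular, $Z$ and $H_t$ for $t\le1/\lambda$ are tame whenever $g$ is within distance $2$ of $\Omega_0$.

**Lemma 2.** Let $H$ be tame and $u\in\mathcal M$ flat. Suppose that $\operatorname{Hess}H(u)\le-c\,\Pi$ for a constant $c>0$, and that $\|\operatorname{grad}H(u)\|=o(R)$ with $R\prec N^{-1/2}$. Then, in the geodesic ball of radius $R$ around $u$:

- $\nabla^2H$ and $\operatorname{Hess}H$ vary by $\prec\eta$;
- $H$ has exactly one critical point $u'$, which is a nondegenerate local maximum;
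- every $v$ satisfies $\|v-u'\|\le C\|\operatorname{grad}H(v)\|$.

*Proof.* The convex hull of the ball consists of flat vectors. So $\nabla^2H$ varies by $\prec\|H\|_{(3)}R\prec\eta$, while $H$ and $\Pi$ vary by $\prec N^{-1/2}$. By (2), $\operatorname{Hess}H\le-(c/2)\Pi$ throughout the ball, which is geodesically convex.

On the boundary, $H\le H(u)+o(R^2)-cR^2/4$, so the maximum is interior. Uniqueness and the last inequality follow by differentiating along geodesics from $u'$. ∎

We will use the following consequence. Suppose $x^\otimes+tZ'$ satisfies these hypotheses at $u(t)$, uniformly for $t\le\tau$. By uniqueness and the implicit function theorem, the resulting points $u'(t)$ are continuous in $t$, and $u'(0)=x$. They are therefore the branch of $Z'$ on $[0,\tau]$.

## Appendix B. The Associated Matrix at a Fixed Vector

For $0<\tau\le1/\lambda$, set
$$\bar p=\tau p_{1/\tau},\qquad \bar q_\ell=q_\ell(p_{1/\tau}),\qquad \bar\sigma=s(\bar p,\tau).$$
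Since $\Lambda(p)\sim p$ at infinity, these functions of $\tau$ extend continuously to $\tau=0$ with value $1$. We have $\bar p=\prod_\ell\bar q_\ell>\tau p_s$ and $\partial_ps(\bar p,\tau)>0$ on $[0,1/\lambda]$.

For $r\in[-1,1]^d$, let $S(r)$ be the $d\times d$ matrix with zero diagonal and off-diagonal entries
$$S(r)_{\ell m}=\sqrt{(1-r_\ell^2)(1-r_m^2)}\prod_{j\ne\ell,m}r_j .$$
Then $\Pi\nabla^2x^\otimes(u)\Pi=OS(r(u))O^\top$, where the $\ell$-th column of $O$ is a unit tangent vector supported on $V_\ell$.

With $\alpha_\ell=\alpha_\ell(\bar p,\tau)$, we have $S(\bar q)_{\ell m}=\sqrt{\alpha_\ell\alpha_m}$ for $\ell\ne m$. Hence
$$\operatorname{diag}(\bar p+\alpha_\ell)-S(\bar q)=\operatorname{diag}(\bar p+2\alpha_\ell)-\sqrt\alpha\sqrt\alpha^{\top}.$$
This matrix is positive definite by (4), because $\partial_ps(\bar p,\tau)>0$.

By compactness we can therefore fix $\rho,\gamma>0$ and $0<\delta\le\gamma/2$ with the following property. For all $\tau\in[0,1/\lambda]$ and all $r$ with $\|r-\bar q\|_\infty\le2\delta$, the number $p'=\bar p-\rho$ is positive and
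$$s(p',\tau)\le\bar\sigma-5\gamma,\quad \operatorname{diag}\big(p'+\alpha_\ell(p',\tau)\big)-S(r)\ge\gamma I,\quad \min_\ell r_\ell>0,\quad \prod_\ell r_\ell>\tau p_s. \tag{8}$$

We use two published facts. Let $M=A_0+\sum_jg_jA_j$ be a real symmetric Gaussian matrix of size at most $N$. Put
$$\mathcal S(Y)=\sum_jA_jYA_j,\qquad \varsigma^2=\|\mathcal S(I)\|,\qquad v=\sup_{\|h\|=1}\Big\|\sum_jh_jA_j\Big\|_F .$$

**(F1)** For positive definite $Y$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
$$\lambda_{\max}(M)\le\lambda_{\max}\big(Y^{-1}+A_0+\mathcal S(Y)\big)+C\big(\sqrt{v\varsigma}\,\log^{3/4}N+vt\big).$$
This is [11, Theorem 2.1] with Lehner's formula [11, Lemma 2.4], applied after adding a large multiple of $I$ to $A_0$.

**(F2)** If $A_0=0$ and $\Im z>0$, there is a matrix $\mathsf G$ such that
$$\mathsf G^{-1}=z-\mathcal S(\mathsf G),\qquad \|\mathsf G\|\le1/\Im z,\qquad \|\mathbb E(z-M)^{-1}-\mathsf G\|\le v^2\varsigma^2/(\Im z)^5 .$$
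This is [11, Theorem 2.8] with the Dyson equation of the free model [14].

Define
$$\Psi(u,h)=\Pi\nabla^2W_h(u)\Pi,\qquad \hat X(u,h)=\Pi\nabla^2x^\otimes(u)\Pi+\tau\Psi(u,h).$$
Let $\nu_\ell^u$ be the measure with $\int f\,d\nu^u_\ell=N^{-1}\operatorname{tr}I_\ell f(\Psi(u,g))$. For $i\notin V_m$, put
$$\kappa_{im}(u)=\frac1{\varepsilon N}\sum_{\omega\ni i}b_\omega\,u^2_{\omega\setminus\{i,\omega_m\}} .$$
Call $u\in\mathcal M$ *regular* if it is flat and $\kappa_{im}(u)-n_m/N\prec\eta$ for all such $i,m$.

This difference is $N^{-1}$ times the contraction of $B/\varepsilon-1$ with $\mathbf e_i$, $\mathbf 1_{V_m}$ and the entrywise squares of the other blocks. Telescoping and Lemma 1(b) therefore give, for flat $u,u'\in\mathcal M$,
$$\kappa_{im}(u)-\kappa_{im}(u')\prec\eta\sqrt N\|u-u'\|. \tag{9}$$

**Lemma 3.** Fix a good mask.

- (i) For deterministic regular $u$ with $\|r(u)-\bar q\|_\infty\le2\delta$,
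$$\mathbb E\,e^{\theta\lambda_{\max}(\hat X(u,g))}\le e^{\theta(\bar\sigma-5\gamma+o(1))}.$$
- (ii) Fix $\delta'>0$. Outside probability $O(e^{-N})$, if $g\in\Omega_0$, then $\nu^u_\ell$ is within $\delta'$ of $\nu_\ell$ in bounded Lipschitz distance, simultaneously for all regular $u$.

*Proof.* We apply (F1) and (F2) on the tangent space. The covariance map of $\Psi(u,g)$ is the restriction to that space of
$$\mathcal S(Y)=\mathbb E\big[\Pi\nabla^2W_g(u)\,Y\,\nabla^2W_g(u)\Pi\big].$$
By (7), $v\prec\eta$. By (7) and Cauchy–Schwarz, $\mathcal S(Y)=o(1)$ when $Y$ has bounded rank and norm.

Consider $\mathbb E[\nabla^2W_g\,I_m\nabla^2W_g]$. Its rows and columns in $V_m$ vanish. Its other diagonal blocks are diagonal, with entries $\kappa_{im}(u)=c_m+o(1)$. For $i\in V_\ell$ and $j\in V_{\ell'}$, with $\ell,\ell',m$ distinct, its entry is
$$\frac{u_iu_j}{\varepsilon N}\sum_{\omega\ni i,j}b_\omega\,u^2_{\omega\setminus\{i,j,\omega_m\}} .$$
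By Lemma 1(b), this block equals $c_mu^{(\ell)}u^{(\ell')\top}+o(1)$ in operator norm, and $\Pi$ annihilates the main term. Consequently, for bounded scalars $y_m$ and any $Y'$ of bounded rank and norm,
$$\mathcal S\Big(\sum_my_mI_m+Y'\Big)=\sum_\ell\Big(\sum_{m\ne\ell}c_my_m\Big)I_\ell\Pi+o(1). \tag{10}$$
In particular, $\|\mathcal S\|=\varsigma^2\le1+o(1)$ on the tangent space.

(i) Let $A_0=OS(r(u))O^\top$ and $\Delta=\sum_\ell(p'+\alpha_\ell(p',\tau))I_\ell$. By (8), $Y=(\Delta-A_0)^{-1}$ is positive definite and bounded. It differs from $\Delta^{-1}$ by rank at most $d$. So (10) gives
$$Y^{-1}+A_0+\tau^2\mathcal S(Y)=s(p',\tau)I+o(1).$$
Now integrate the tail bound (F1), using $\theta v\to0$. The normal space only adds zero eigenvalues, and $s(p',\tau)>0$.

(ii) Fix $z$ with $\Im z\ge2$ and let $D=\sum_\ell c_\ell^{-1}G_\ell(z)I_\ell$. By (3) and (10), $D^{-1}=z-\mathcal S(D)+o(1)$. Thus
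$$\mathsf G-D=\mathsf G\big(\mathcal S(\mathsf G-D)+o(1)\big)D .$$
As $\|\mathsf G\|,\|D\|\le1/2$, this forces $\mathsf G-D=o(1)$. By (F2), the mean of $N^{-1}\operatorname{tr}I_\ell(z-\Psi(u,g))^{-1}$ is $G_\ell(z)+o(1)$.

By (7), this normalized trace is Lipschitz in $g$ with constant $\prec\eta/\sqrt N$. Any fixed deviation therefore has probability at most $e^{-N\theta}$ for large $N$. Take a union bound over a $1/N$-net of the regular vectors, which has $e^{O(N\log N)}$ points. For $g\in\Omega_0$, tameness extends the estimate to all regular $u$.

Finally, convergence of the transforms on a countable dense subset of $\{\Im z\ge2\}$ implies weak convergence. So finitely many $z$ suffice for accuracy $\delta'$. ∎

## Appendix C. Estimates Along the Branch

Let $X_t=\Pi\nabla^2H_t(u(t))\Pi$ and
$$\operatorname{err}(t)=\|r(u(t))-\bar q(t)\|_\infty+|H_t(u(t))-\bar\sigma(t)|.$$
Let $\mathcal G(\tau)$ be the event that $B$ is good, $g\in\Omega_0$, the branch exists on $[0,\tau]$, and for all $t\le\tau$,
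$$\sqrt N\|u(t)\|_\infty\le L,\qquad \operatorname{err}(t)\le\delta,\qquad \lambda_{\max}(X_t)\le\bar\sigma(t)-2\gamma. \tag{11}$$
On this event $\operatorname{Hess}H_t(u(t))\le-\gamma\Pi$. We show that each bound in (11) improves at time $\tau$. All estimates are uniform in the deterministic time $\tau\in[0,1/\lambda]$.

### C.1 Leaving One Slice Out

**Lemma 4.** With high probability, $\mathcal G(\tau)$ implies that $u(\tau)$ is regular and that $\sqrt N\|u(\tau)\|_\infty\le C(\mu+\sqrt{\log N})$.

*Proof.* Work first on $\mathcal G(\tau)$. The diagonal blocks of $X_t$ vanish, so each of its other blocks has norm at most $\lambda_{\max}(X_t)$. Together with the normal eigenvalues in Section 2.1, this gives $\|\nabla^2H_t(u(t))\|\le C$. Hence $t\|\nabla^2Z(u(t))\|\le C$.

Fix $i$, and let $Z'$ be $Z$ with all entries $\omega\ni i$ set to zero. Then $H'_t=x^\otimes+tZ'$ is tame. Since $(Z-Z')(y)=y_i\,\partial_iZ(y)$,
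$$\nabla(Z-Z')(y)=\partial_iZ(y)\,\mathbf e_i+y_i\nabla^2Z(y)\mathbf e_i. \tag{12}$$
The $i$-th critical point equation gives $t\,\partial_iZ(u(t))\prec N^{-1/2}$. Therefore $\operatorname{grad}H'_t(u(t))\prec N^{-1/2}$.

Let $P=I-\mathbf e_i\mathbf e_i^\top$, so that $\nabla^2Z'(y)=P\nabla^2Z(Py)P$. Tameness and the bounds $x_i,u_i(t)\prec N^{-1/2}$ give
$$\Pi\nabla^2H_t'(u(t))\Pi=PX_tP+o(1).$$
Since $\lambda_{\max}(X_t)\ge0$, compression by $P$ does not increase the top eigenvalue. So Lemma 2 applies for all $t\le\tau$. The branch of $Z'$ reaches time $\tau$ at a flat point $u'$, with $u'-u(\tau)\prec N^{-1/2}$ and $H'_\tau(u')\ge\gamma$. Its $i$-th critical point equation contains no noise, so $|u'_i|\le|x_i|/\gamma$.

The point $u'$, and the event that it exists and is flat, depend only on $(b_\omega,g_\omega)_{\omega\not\ni i}$. Condition on these variables alone, and assume that event. Each of the sums
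$$\kappa_{im}(u'),\qquad \frac1\varepsilon\sum_{\omega\ni i}b_\omega(u'_{\omega\setminus i})^2,\qquad \sum_{\omega\ni i}\Big(\frac{b_\omega}\varepsilon-1\Big)x_{\omega\setminus i}\,u'_{\omega\setminus i}$$
has independent terms of size $\prec1/k$ and total variance $\prec1/k$. Their means are $n_m/N$, $1$ and $0$. By Bernstein's inequality, they are within $\prec k^{-1/2}$ of these means outside probability $O(N^{-5})$.

Given the mask, the Gaussian part of $\partial_iZ(u')$ then has variance at most $2/N$. The other part is $\lambda x_i$ times the third sum. Thus, outside probability $O(N^{-5})$,
$$\sqrt N\,|\partial_iZ(u')|\le C(\mu+\sqrt{\log N}).$$

Intersect again with $\mathcal G(\tau)$. Lemma 2 for $H_\tau$, equation (12), and the bound $\tau\|\nabla^2Z(u')\|\le C$ give
$$\|u(\tau)-u'\|\le C\|\operatorname{grad}H_\tau(u')\|\le C\,\frac{\mu+\sqrt{\log N}}{\sqrt N}.$$
This bounds $u_i(\tau)$, and (9) transfers the estimate on $\kappa_{im}$ to $u(\tau)$. A union bound over $i$ concludes. ∎

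### C.2 A Cutoff and a Divergence Formula

Fix a good mask. Let $\Omega$ be the set of $g$ for which $\mathcal G(\tau)$ and the conclusion of Lemma 4 hold. We may assume that it is nonempty. Put $\chi(g)=(1-\operatorname{dist}(g,\Omega))_+$.

By (7), Lemma 2 and (9), the branch reaches $\tau$ whenever $\operatorname{dist}(g,\Omega)<2$. On this open set, $u=u(\tau)$ is a smooth function of $g$, is regular, and satisfies $\|r(u)-\bar q\|_\infty\le2\delta$. Moreover,
$$Q=\Pi\big(H_\tau(u)-X_\tau\big)^{-1}\Pi$$
has bounded norm. Differentiating the critical point equation, as in [1, 4], gives
$$Du[h]=\tau QJh,\qquad Jh:=\nabla W_h(u).$$

Let $\xi$ be uniform on $\{\pm1\}^N$ and let $\zeta=Q\xi$. The vector $\zeta$ is tangent, and $\mathbb E_\xi\|\zeta\|_\infty\prec1$ by Hoeffding's inequality. For a smooth array-valued function $w$ on $\mathcal M$,
$$\operatorname{div}_g w(u)=\tau\operatorname{tr}(Dw\,QJ)=\tau\,\mathbb E_\xi\big\langle J^\top\xi,\,Dw[\zeta]\big\rangle. \tag{13}$$

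Let $U_\xi$ be the sum over $\ell$ of the tensors obtained from $u^\otimes$ by replacing $u^{(\ell)}$ with $\xi^{(\ell)}$. Then $W_{J^\top\xi}=B\odot U_\xi/(\varepsilon N)$, so (6) gives
$$W_{J^\top\xi}=\frac{U_\xi}N+R_\xi,\qquad \|R_\xi\|_{(2)}\prec\frac\eta{\sqrt N}. \tag{14}$$
Note that $U_\xi$ vanishes whenever two of its arguments are tangent.

### C.3 Decoupling the Hessian from the Critical Point

**Lemma 5.** With high probability, $\mathcal G(\tau)$ implies $\lambda_{\max}(X_\tau)\le\bar\sigma-3\gamma$.

*Proof.* Let $g'$ be an independent copy of $g$, and set
$$g_\phi=g\cos\phi+g'\sin\phi,\qquad \dot g=g'\cos\phi-g\sin\phi,\qquad \bar\chi=\chi(g)\big(1-\operatorname{dist}(g',\Omega_0)\big)_+ .$$
Keep $u=u(g)$ and define
$$Y_\phi=\bar\chi\,\hat X(u,g_\phi),\qquad \psi(\phi)=\mathbb E\operatorname{tr}e^{\theta Y_\phi},$$
with $Y_\phi=0$ where $\bar\chi=0$. On the support of $\bar\chi$ we have $\|W_{g_\phi}\|_{(2)}\prec1$. The cutoff makes $Y_\phi$, and the vector field below, bounded and Lipschitz. This justifies Gaussian integration by parts.

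We have $\psi'(\phi)=\theta\tau\,\mathbb E\,\Gamma(\bar\chi,u;\dot g)$, where
$$\Gamma(a,u;h)=a\operatorname{tr}\big(\Psi(u,h)\,e^{\theta a\hat X(u,g_\phi)}\big)$$
is linear in $h$. The arrays $g_\phi$ and $\dot g$ are independent, and $g=g_\phi\cos\phi-\dot g\sin\phi$. Integrate by parts in $\dot g$ with $g_\phi$ fixed. By (13),
$$\psi'(\phi)=\theta\tau\,\mathbb E\Big[\partial_a\Gamma(\bar\chi,u;\nabla_{\dot g}\bar\chi)-\tau\sin\phi\;\mathbb E_\xi D_u\Gamma(\bar\chi,u;h)[\zeta]\Big]. \tag{15}$$
Here $h=J^\top\xi$ is held fixed during the differentiation in $u$.

Since $\|\nabla\bar\chi\|\le2$, (7) bounds the first term by $\prec\eta\operatorname{tr}e^{\theta Y_\phi}$. The second term has two parts.

*Derivative of the exponential.* Duhamel's formula and Hölder's inequality bound this part by
$$\theta\,\mathbb E_\xi\Big[\|\Psi(u,h)\|\,\|D_u\hat X(u,g_\phi)[\zeta]\|\Big]\operatorname{tr}e^{\theta Y_\phi}.$$
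The tensor $U_\xi$ does not contribute to $\Psi(u,h)$, so $\Psi(u,h)\prec\eta/\sqrt N$ by (14). The bounds $\|x^\otimes+\tau W_{g_\phi}\|_{(2)}\prec1$ and $\|D\Pi[\zeta]\|\le2\|\zeta\|$ give $D_u\hat X[\zeta]\prec\sqrt N\|\zeta\|_\infty$. So this part is $\prec\eta\operatorname{tr}e^{\theta Y_\phi}$.

*Derivative of $\Psi$.* We have
$$D_u\Psi[\zeta]=\Pi\nabla^3W_h[\zeta]\Pi+D\Pi[\zeta]\nabla^2W_h\Pi+\Pi\nabla^2W_hD\Pi[\zeta].$$
The contribution of $R_\xi$ is $\prec\eta\|\zeta\|_\infty$. The tensor $U_\xi/N$ contributes nothing to the first summand. For the second, use
$$\nabla^2U_\xi(u)\,\Pi=\sum_{\ell\ne m}u^{(\ell)}\xi^{(m)\top}\Pi,\qquad D\Pi[\zeta]\,u^{(\ell)}=-\zeta^{(\ell)} .$$
Its contribution, averaged over $\xi$, is $-N^{-1}\sum_{\ell\ne m}I_\ell QI_m\Pi=O(1/N)$. The third summand is the transpose of the second. Thus $\mathbb E_\xi D_u\Psi[\zeta]\prec\eta$. As $Y_\phi$ does not depend on $\xi$, this part is also $\prec\eta\operatorname{tr}e^{\theta Y_\phi}$.

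Equation (15) now gives $\psi'\prec\eta\psi$, so $\psi(0)\le2\psi(\pi/2)$.

At $\phi=\pi/2$, the point $u$ is independent of $g_\phi=g'$. Also $\lambda_{\max}(Y_{\pi/2})\le\lambda_{\max}(\hat X(u,g'))$, because the latter is nonnegative. Lemma 3(i), applied conditionally on $g$, gives
$$\psi(0)\le2Ne^{\theta(\bar\sigma-5\gamma+o(1))}.$$

On $\{g\in\Omega,\ g'\in\Omega_0\}$ we have $Y_0=\hat X(u,g)$, and $\mathbb P(g'\in\Omega_0)\ge1/2$. By Markov's inequality,
$$\mathbb P\big(g\in\Omega,\ \lambda_{\max}(\hat X(u,g))>\bar\sigma-4\gamma\big)\le4Ne^{-\theta\gamma/2}.$$
Finally, $X_\tau=\hat X(u,g)+o(1)$ by (6). Average over good masks and use Lemma 4. ∎

### C.4 Singular Value and Alignments

**Lemma 6.** Fix $\delta'>0$. With high probability, $\mathcal G(\tau)$ implies $\operatorname{err}(\tau)\le\delta'$.

*Proof.* Put $\hat\alpha_m=\tau^2N^{-1}\operatorname{tr}I_mQ$. We treat two kinds of contraction together:

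- $\tilde u=u$, with $\mathcal I=[d]$ and $\tilde r=1$;
- $\tilde u$ is $u$ with block $\ell$ replaced by $x^{(\ell)}$, with $\mathcal I=[d]\setminus\{\ell\}$ and $\tilde r=r_\ell(u)$.

Write $\tau W_g(\tilde u)=\langle g,w(u)\rangle$. Then $w\prec N^{-1/2}$ by (7). By (13), $\operatorname{div}w$ is $\tau^2$ times the $\xi$-average of the sum, over $m\in\mathcal I$, of $W_{J^\top\xi}$ evaluated at $\tilde u$ with block $m$ replaced by $\zeta^{(m)}$.

Apply (14). Since $\zeta^{(m)}\perp u^{(m)}$, the tensor $U_\xi$ contributes exactly $\tilde r\langle\xi^{(m)},\zeta^{(m)}\rangle$. Hence
$$\operatorname{div}w-\tilde r\sum_{m\in\mathcal I}\hat\alpha_m\prec\eta .$$

Let $y=\langle g,w\rangle-\tilde r\sum_{m\in\mathcal I}\hat\alpha_m$. Tameness, (7) and $Du\prec N^{-1/2}$ give $DQ\prec\eta$. Thus $y\prec1$ and $\nabla y\prec1$ on the support of $\chi$. For $f(t)=\mathbb Ee^{t\chi y}$, integration by parts gives
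$$f'(t)=\mathbb E\Big[e^{t\chi y}\Big(\chi\big(\operatorname{div}w-\tilde r\textstyle\sum_{m\in\mathcal I}\hat\alpha_m\big)+\big\langle w,\nabla\chi+t\chi\nabla(\chi y)\big\rangle\Big)\Big].$$
So $f'\prec\eta f$ for $|t|\le\theta$, and $f(\pm\theta)\le2$. For each fixed $\delta''>0$,
$$\mathbb P(g\in\Omega,\ |y|>\delta'')\le4e^{-\theta\delta''}. \tag{16}$$

It remains to prove a deterministic claim: for $\delta''$ small and $N$ large, if $g\in\Omega$ and the errors in (16) and Lemma 3(ii) are at most $\delta''$, then $\operatorname{err}(\tau)\le\delta'$.

Suppose not. Take a sequence of realizations along which those errors tend to zero while $\operatorname{err}>\delta'$. Pass to a subsequence on which the time, $H_\tau(u)$, $r(u)$ and $\hat\alpha$ converge, to $\tau,\sigma,r,\alpha$. Contracting $\nabla H_\tau(u)=H_\tau(u)u$ with $u^{(\ell)}$ and with $x^{(\ell)}$, and using (6), we get
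$$\sigma=\prod_mr_m+\sum_m\alpha_m,\qquad \sigma r_\ell=\prod_{m\ne\ell}r_m+r_\ell\sum_{m\ne\ell}\alpha_m .$$
With $p=\prod_mr_m>0$, this gives $r_\ell^2(p+\alpha_\ell)=p$.

If $\tau=0$, then $\alpha=0$, so $r_\ell=\sigma=1$. This contradicts $\operatorname{err}>\delta'$.

Suppose $\tau>0$. The matrix $X_\tau$ differs from $\tau\Psi(u,g)$ by a term of bounded rank and a term of vanishing norm. Its spectral measures weighted by $I_\ell$ therefore converge to the dilations of $\nu_\ell$ by $\tau$. By (11), they are eventually supported in $(-\infty,\sigma-\gamma]$. Hence
$$\sigma/\tau>\max\operatorname{supp}\nu,\qquad \alpha_\ell=\tau G_\ell(\sigma/\tau). \tag{17}$$
Equation (3) now reads $\alpha_\ell(p+\alpha_\ell)=\tau^2c_\ell$. So $\alpha_\ell=\alpha_\ell(p,\tau)$, $r_\ell=q_\ell(p/\tau)$ and $\Lambda(p/\tau)=1/\tau$. By (8), $p/\tau>p_s$. Therefore $p=\bar p$, $r=\bar q$ and $\sigma=\bar\sigma$, which is again a contradiction. ∎

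## Appendix D. Proof of Theorems 1 and 2

Fix $0<\delta'<\delta/2$ and let $\tau_j=j/(\lambda N)$ for $0\le j\le N$. With probability $1-O(N^{-3})$, the event $\mathcal G(0)$ holds and the implications of Lemmas 4–6 hold at every $\tau_j$. We work on this event.

Suppose $\mathcal G(\tau_j)$ holds. Then at time $\tau_j$,
$$\sqrt N\|u\|_\infty\le C(\mu+\sqrt{\log N})=o(L),\qquad \operatorname{err}\le\delta',\qquad \lambda_{\max}(X_{\tau_j})\le\bar\sigma-3\gamma. \tag{18}$$
For $t\in[\tau_j,\tau_{j+1}]$, the gradient and Hessian of $H_t$ at $u(\tau_j)$ differ from those of $H_{\tau_j}$ by $\prec1/N$. Lemma 2 extends the branch over this interval, with $u(t)-u(\tau_j)\prec1/N$ and $X_t-X_{\tau_j}=o(1)$. Since $\bar q$ and $\bar\sigma$ are uniformly continuous, (11) holds on the whole interval. Thus $\mathcal G(\tau_{j+1})$ holds.

By induction, $\mathcal G(1/\lambda)$ holds, and so does (18) at time $1/\lambda$. By Borel–Cantelli this is true almost surely for all large $N$, and $\delta'$ is arbitrary.

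Since $A=\lambda H_{1/\lambda}$ and $\lambda\bar\sigma(1/\lambda)=\sigma_\infty$, we obtain the existence of $u^\star$, its limits and its sup norm bound. Together with Section 2.1, (18) gives the eigenvalue bound, after renaming $\gamma$.

The matrix $\Phi(u^\star)$ differs from $\Psi(u^\star,g)$ by terms of bounded rank or vanishing norm. So Lemmas 3(ii) and 4 give its limiting distribution. Finally, the argument for (17), at $\tau=1/\lambda$, shows that $\sigma_\infty>\max\operatorname{supp}\nu$ and $G_\ell(\sigma_\infty)=\alpha_\ell(p_\lambda)$. This gives (5). ∎

## Appendix E. Proof of Theorem 3

We compare the sparse model with a dense one, in the spirit of Dembo, Montanari and Sen [15]. We use Chatterjee's form [16] of the Sudakov–Fernique inequality, which concerns two Gaussian vectors in $\mathbb R^n$ with equal means. If their increment variances differ by at most $a$, their expected maxima differ by at most $\sqrt{a\log n}$. If the increment variances are ordered, so are the expected maxima.

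Let $\mathcal K=\{u\in\mathcal M:\|u\|_\infty\le K/\sqrt N\}$ and $W^\circ=g/\sqrt N$. All limits below are in probability.

*Comparison.* Bernstein's inequality and a union bound over sign vectors give, with probability tending to one,
$$\|W_g\|_{(0)}+\|W^\circ\|_{(0)}\le C,\qquad \|B/\varepsilon-1\|_{(0)}\le CN^{d/2}/\sqrt k .$$
Since $K^{2d}/\sqrt k\le K^{-d/2}$, we have, uniformly on $\mathcal K$,
$$A(u)=\lambda\prod_\ell r_\ell(u)+W_g(u)+o(1),$$
$$N\operatorname{Cov}\big(W_g(u),W_g(u')\mid B\big)=\prod_\ell\langle u^{(\ell)},u'^{(\ell)}\rangle+O(K^{-d/2}).$$

The set $\mathcal K$ has a sup norm net of mesh $K^{-d}/\sqrt N$ with $e^{O(N\log K)}$ points. Passing to this net changes $W_g$, $W^\circ$ and $r$ by $O(1/K)$. On the net, the comparison error is $O(\sqrt{K^{-d/2}\log K})$. Both processes have variance $O(1/N)$, so their maxima concentrate. Hence, for every continuous $f$ on $[-1,1]^d$,
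$$\max_{\mathcal K}\big[W_g(u)+f(r(u))\big]-\max_{\mathcal K}\big[W^\circ(u)+f(r(u))\big]\to0. \tag{19}$$

*Upper bound.* We have $1-\prod_\ell t_\ell\le\sum_\ell(1-t_\ell)$ on $[-1,1]^d$. So on $\mathcal M$ the increments of $W^\circ$ are dominated by those of $\langle h,u\rangle/\sqrt N$, where $h$ is a standard Gaussian vector. Uniformly in $u$, the latter process is at most $\sum_\ell\sqrt{c_\ell(1-r_\ell(u)^2)}$ plus a term that tends to zero in mean. Sudakov–Fernique, concentration and (19) give
$$\max_{\mathcal K}\big[A(u)-F(r(u))\big]\le o(1),\qquad F(r)=\lambda\prod_\ell r_\ell+\sum_\ell\sqrt{c_\ell(1-r_\ell^2)}. \tag{20}$$
The same comparison shows that the spectral norm of $W^\circ$ is bounded.

*Lower bound.* Apply Theorem 2 with $\varepsilon=1$. By rotation invariance, its limits for the value and the alignments then hold for every $x$. The component of each block of $u^\star$ orthogonal to $x^{(\ell)}$ has a uniformly distributed direction.

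Clip these components at $K/(4\sqrt N)$ and renormalize the blocks. Since $K/\mu\to\infty$, this moves $u^\star$ by $o(1)$ and produces a point of $\mathcal K$. Its value for $\lambda x^\otimes+W^\circ$ is $\sigma_\infty+o(1)$. By (19),
$$\max_{\mathcal K}A\ge\sigma_\infty-o(1). \tag{21}$$

*Maximizers of $F$.* We have $F(q_1,\dots,q_d)=\sigma_\infty>\sum_\ell\sqrt{c_\ell}$. So any maximizer $r$ has $p:=\lambda\prod_\ell r_\ell>0$. It is interior, because the square roots have infinite slope at $\pm1$. Stationarity gives $|r_\ell|=q_\ell(p)$, whence $\Lambda(p)=\lambda$ and $F(r)=s(p)$.

On $(0,p_s]$ we have $s(p)\le s(0^+)=\sum_\ell\sqrt{c_\ell}$. Therefore $p=p_\lambda$. Thus $\max F=\sigma_\infty$, and every maximizer satisfies $|r_\ell|=q_\ell$. The theorem follows from (20), (21) and the continuity of $F$. ∎
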